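# Attaining the efficiency bound in cluster-randomized trials with incomplete outcomes: a doubly exponential barrier, sharp rates, and tractable missingness patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes in a cluster-randomized trial are correlated, the recorded ones carry information about the missing ones, and the usual doubly-robust estimator can be inefficient. The efficiency bound has been regarded as impractical because a cluster of size $N$ has $2^N$ missingness patterns. However, the number of clusters needed to attain it has not been determined. We study this number for binary outcomes. If individuals respond independently, it is doubly exponential, $\exp(e^{\Theta(N)})$, although exponentially many clusters suffice to learn the entire observed-data distribution. If missingness is arbitrarily correlated and a fraction $\pi$ of clusters is complete, the best estimator based on $m$ clusters misses the bound by a worst-case factor of exact order $1+1/(\pi\log^2m)$, for sufficiently large clusters and samples. Furthermore, a sample size polynomial in $2^N/\pi$ suffices if and only if the patterns can be arranged in two nested sequences. Finally, more than $4^N$ clusters can be necessary even when outcomes are exchangeable and no cluster has more than one missing value.

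## 1. Introduction

In a cluster-randomized trial (CRT), outcomes from the same cluster are correlated, and some of them usually go unrecorded. A standard remedy is the doubly-robust estimator, which combines a model for each individual's outcome with a model for that individual's response probability (Prague et al., 2016; Wang, Li and Wang, 2024). This estimator does not use the recorded outcomes of a cluster to predict its missing ones. Wang et al. (2024, Supplementary Material C.3) asked whether a more precise estimator exists, and proved that none does when individuals are conditionally independent. In the general case, they noted that efficiency involves up to $2^N$ nuisance functions and judged these too many to learn.

This argument is a count of unknowns. It does not exclude a cleverer estimator, and it suggests that efficiency would follow once there are enough clusters to learn all the unknowns. The theory of nonmonotone missing data does not settle either point, because its efficiency guarantees hold the dimension and pattern proportions fixed as the sample grows (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006; Berrett, 2024). We compare with this literature in Section 6.

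We show that attaining the bound can be exponentially harder than learning every nuisance function. Specifically, we (i) construct an estimator that needs no model for the patterns and prove that its worst-case inefficiency has the optimal order, (ii) characterize the families of patterns for which efficiency has polynomial cost, and (iii) prove that the cost under independent nonresponse is doubly exponential in $N$.

Furthermore, we examine two natural ways of asking for less. If each individual responds with probability $\kappa$ and we compete only with estimating functions of subexponential range, the cost has a sharp threshold at $2^{\kappa N}$ clusters. If we assume exchangeability, the outcome model has only $N$ parameters, but the cost can still exceed $4^N$. All lower bounds apply to arbitrary estimators that know the missingness mechanism.

## 2. Notation and assumptions

We consider $m$ clusters. Cluster $i$ has treatment $A_i\in\{0,1\}$, observed baseline information $\mathbf B_i$ that includes its size $N_i$, and a vector $Y_i$ of binary outcomes with average $\overline Y_i$. Its *pattern* $R_i\subseteq[N_i]=\{1,\dots,N_i\}$ is the set of individuals whose outcomes are recorded. We observe $(A_i,\mathbf B_i,R_i,Y_{i,R_i})$, and the estimand is $\Delta=E[\overline Y_i\mid A_i=1]-E[\overline Y_i\mid A_i=0]$.

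**Assumption 1 (Super-population and randomization).** Clusters are independent and identically distributed, $A_i$ is independent of $\mathbf B_i$, and $0<\Pr(A_i=1)<1$.

**Assumption 2 (Joint restricted missingness at random).** $R_i$ is independent of $Y_i$ given $(A_i,\mathbf B_i)$.

**Assumption 3 (Complete clusters).** $\Pr(R_i=[N_i]\mid A_i,\mathbf B_i)\ge\pi>0$.

Wang et al. (2024) impose restricted missingness at random on each response indicator. Assumption 2 is the joint version, which underlies their discussion of the general efficiency bound. In Assumption 3, $\pi$ may be very small. It equals $\kappa^N$ under independent nonresponse.

Fix a value of $(A_i,\mathbf B_i)$. Let $P$ be the law of $Y$ on $\{0,1\}^N$, and let $p=(p_r)$ be the law of $R$. Write $f(y)=\overline y$, $\mu(P)=E_Pf$ and $f_0=f-\mu(P)$. On $L^2(P)$, define $\Pi_rg=E_P[g\mid Y_r]$ and $M=\sum_rp_r\Pi_r$. The efficiency bound for $\mu(P)$ is (Robins et al., 1994)

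$$V(P,p)=\langle f_0,M^{-1}f_0\rangle,$$

and the bound for the treatment effect is

$$V_\Delta=\operatorname{Var}\{\mu(P_{1,\mathbf B})-\mu(P_{0,\mathbf B})\}+\sum_{a=0}^1\frac{E[V(P_{a,\mathbf B},p_{a,\mathbf B})]}{\Pr(A=a)}.$$

Missing data enter only through $V$. We therefore study $m$ clusters from one stratum and return to $\Delta$ in Remark 1. We write $V^{\rm dr}$ for the variance of

$$\frac1N\sum_{j=1}^N\Big\{EY_j+\frac{I\{j\in R\}}{\Pr(j\in R)}(Y_j-EY_j)\Big\},$$

which is the variance attained by the doubly-robust estimator with correct nuisance functions and constant weights.

The *risk* of an estimator is $\mathcal R_m=mE\{\widehat\mu-\mu(P)\}^2$. For a class $\mathcal P$ of pairs $(P,p)$, we define the *inefficiency*

$$\rho_m(\mathcal P)=\inf_{\widehat\mu}\ \sup_{(P,p)\in\mathcal P}\frac{\mathcal R_m(\widehat\mu;P,p)}{V(P,p)+m^{-1/24}}.$$

The vanishing tolerance is included because $V$ can be zero. It only strengthens lower bounds. Let $m^*(\mathcal P)$ be the least $m_0$ such that $\rho_m(\mathcal P)\le2$ for all $m\ge m_0$. Finally, for a given $p$, let $\mathcal R_m^*(P_0,P_1)$ be the smallest average risk that any estimator can achieve at two outcome laws. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

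## 3. Efficient estimation with arbitrarily correlated missingness

We estimate $\mu(P)$ in three steps. First, we set aside $\lceil m^{23/24}\rceil$ clusters and let $\widehat P$ be the empirical law of the complete ones among them, or any fixed law if there are none. Second, we let $\widehat p$ be the empirical pattern distribution of the remaining clusters, and choose functions $\widehat\psi_r$ by the quadratic program

$$\min_\psi\sum_r\widehat p_r\operatorname{Var}_{\widehat P}\{\psi_r(Y_r)\}\quad\text{subject to}\quad\sum_r\widehat p_r\psi_r(y_r)=f(y)\ \text{ for all }y,\qquad|\psi_r|\le m^{1/6}.\tag{1}$$

Third, we let $\widehat\mu$ be the average of $\widehat\psi_{R_i}(Y_{i,R_i})$ over the remaining clusters. If this is undefined, we set $\widehat\mu=0$.

**Theorem 1.** *Suppose $p_{[N]}\ge\pi$ and $m\ge(2^N/\pi)^{24}$. Then, for every $P$,*

$$\mathcal R_m(\widehat\mu;P,p)\le(1+Cm^{-1/24})\coth^2\!\Big(\frac{\sqrt\pi\log m}{24}\Big)V(P,p)+Cm^{-1/12}.$$

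*The factor $\coth^2(\cdot)$ can be omitted if either (a) the support of $p$ is a union of two chains under inclusion, or (b) $m\ge(2^{N2^N}/\pi)^{24}$.*

Theorem 1 requires no lower bound on the outcome probabilities, and the estimator uses neither $p$ nor $\pi$. Its sample size condition is enough to learn both $P$ and $p$. Yet its general guarantee approaches the efficiency bound only when $\log m$ is also large compared with $\pi^{-1/2}$.

**Remark 1.** Consider a sequence of trials in which $\mathbf B$ has a fixed number of values, every stratum has probability bounded away from zero, and $N_i\le N$. Apply $\widehat\mu$ within strata and average the contrasts over the empirical law of $\mathbf B$. If $\log m/(N+\pi^{-1/2})\to\infty$, the resulting estimator satisfies

$$mE(\widehat\Delta-\Delta)^2\le\{1+o(1)\}V_\Delta+O(m^{-1/12}).$$

Conversely, our risk lower bounds apply to $\Delta$ by taking all control outcomes to be zero, in which case $V_\Delta=V/\Pr(A=1)$.

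### 3.1 A matching lower bound

The next result shows that the exponential dependence on $\pi^{-1/2}$ is unavoidable. We divide the cluster into $n$ subclusters of size $4b$, so that $N=4nb$.

**Theorem 2.** *Let $r_1,r_2,r_3$ be unions of subclusters, none containing another. Let $p_{[N]}=\pi<1$ and $p_{r_i}=(1-\pi)/3$. Suppose that $m\ge\pi^{-2}$ and that $\ell=\log_2m$ satisfies $\ell\le1/(16\pi)$ and $(\ell+1)^3\le2^b$. Then there are laws $P_0,P_1$ with*

$$\max_{\omega=0,1}V(P_\omega,p)\le\frac{2\pi\ell^2}{n^2},\qquad\mathcal R_m^*(P_0,P_1)\ge\frac c{n^2}.$$

**Corollary 1.** *Let $\mathcal P$ contain all $(P,p)$ with $p_{[N]}\ge\pi$. If $N\ge18\log_2(1/\pi)+12$ and $m\ge(2^N/\pi)^{24}$, then*

$$c\Big(1+\frac1{\pi\log^2m}\Big)\le\rho_m(\mathcal P)\le C\Big(1+\frac1{\pi\log^2m}\Big).$$

Discarding all incomplete clusters loses at most a factor $1/\pi$ in asymptotic variance. Corollary 1 says that the best possible use of those clusters improves this worst-case guarantee by only a factor of order $\log^2m$.

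The obstruction is a chain of bias corrections. To estimate a rare probability precisely from incomplete clusters, one subtracts a correction on a rarer configuration with twice the weight. That correction needs another, and the chain can stop only at a configuration of probability zero. Our two laws have chains of length $O(\log m)$ that stop at different configurations. The data cannot reveal which chain to use.

### 3.2 Tractable missingness patterns

Theorems 1 and 2 together classify all families of patterns.

**Corollary 2.** *Fix $n$ and a family $\mathcal F$ of sets of subclusters that includes the whole cluster. Let $\mathcal P$ contain all $(P,p)$ with $p$ supported on $\mathcal F$ and $p_{[N]}\ge\pi$.*

1. *If $\mathcal F$ is a union of two chains, then $m^*(\mathcal P)\le C(2^N/\pi)^{24}$ for all $b$ and $\pi$.*
2. *Otherwise, $m^*(\mathcal P)\ge\exp(c/\sqrt\pi)$ for all sufficiently small $\pi$ and all $b\ge1.5\log_2(1/\pi)$.*

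At the smallest permitted $b$, the quantity $2^N/\pi$ is polynomial in $1/\pi$, so the two cases are exponentially far apart. Monotone missingness corresponds to one chain. A second chain keeps the cost polynomial, and a third does not.

## 4. Efficiency under independent nonresponse

We now suppose that individuals respond independently with a known probability $\kappa\in(0,1)$. Let $\mathcal P_\kappa$ be the resulting class, with $P$ unrestricted. Constants in this section may depend on $\kappa$.

**Theorem 3.** *For $N\ge C$ and $N^5\le m\le\exp(e^{cN})$, there are laws $P_0,P_1$ at both of which $V\le16/N^2$ and $V^{\rm dr}\le C/N$, while $\mathcal R_m^*(P_0,P_1)\ge c/N$. Consequently,*

$$\exp(e^{cN})\le m^*(\mathcal P_\kappa)\le\exp(C\kappa^{-N/2}),$$

*so that $\log\log m^*(\mathcal P_\kappa)$ has exact order $N$.*

At these laws, the efficiency bound promises a risk of order $N^{-2}$. No estimator improves on the order $N^{-1}$ that the doubly-robust estimator already provides. This holds at every fixed response rate, however close to one. The observed data take only $3^N$ values, so the barrier persists long after their distribution has been learned.

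The estimating functions used to bound $V$ at these laws have very large weights, which suggests a more modest benchmark. Fix $\Omega_N\ge1/\kappa$ with $\log\Omega_N=o(N)$. Let $V^{\rm bd}(P)$ be the least variance of $\psi_R(Y_R)$ among functions satisfying $\sum_rp_r\psi_r(y_r)=f(y)$ for all $y$ and $|\psi_r|\le\Omega_N$. Then $V\le V^{\rm bd}\le V^{\rm dr}$.

**Theorem 4.** *Fix $\varepsilon\in(0,\kappa)$ and let $N\to\infty$.*

1. *If $m\ge2^{(\kappa+\varepsilon)N}$, one estimator has $\mathcal R_m\le V^{\rm bd}(P)+e^{-cN}$ for all $P$, where $c=c(\kappa,\varepsilon)$.*
2. *If $m\le2^{(\kappa-\varepsilon)N}$, then for every estimator there is a law $P$ with*
$$V^{\rm bd}\le\frac{1+o(1)}{4N},\qquad V^{\rm dr}\le\frac{1+o(1)}{4\kappa N},\qquad\mathcal R_m\ge\frac{1-o(1)}{4\kappa N}.$$

Theorem 4 gives a precise form to the intuition of Wang et al. (2024). The relevant count is the number of outcome configurations within a typical pattern, $2^{\kappa N}$. Below this threshold, even the constant in $V^{\rm dr}$ cannot be improved in the worst case.

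## 5. Efficiency under exchangeability

Exchangeable binary outcomes have only $N$ free parameters, and a count of unknowns would predict a polynomial cost. The following result shows otherwise.

**Theorem 5.** *Let $N$ be even. Suppose a cluster is complete with probability $N^{-4}$, and otherwise one uniformly chosen outcome is missing. For $N^6<m\le4^N$, there are exchangeable laws $P_0,P_1$ with*

$$\max_{\omega=0,1}V(P_\omega,p)\le C/N^3,\qquad\mathcal R_m^*(P_0,P_1)\ge c/N^2.$$

Here the outcome law can be learned from polynomially many clusters. Nevertheless, with $4^N$ clusters, every estimator still misses the bound by a factor of order $N$ at some exchangeable law.

## 6. Discussion

Our results support the decision of Wang et al. (2024) not to pursue full efficiency, but they identify a different and much larger obstacle. A guarantee of efficiency at a realistic number of clusters must restrict the dependence or the patterns. Exchangeability alone does not suffice, and neither does knowledge of the missingness mechanism.

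The closest work is Berrett (2024), who attains the bound under nonmonotone missingness by iterated nonparametric regression, with fixed dimension and comparable sample sizes across patterns. Xu et al. (2025) give a closed-form approximation and conditions for its exactness. For two known margins, Bickel, Ritov and Wellner (1991) construct efficient estimators, and Liu et al. (2024) give finite-sample bounds involving the smallest marginal probability and a spectral gap. Our upper bounds are uniform over outcome laws, and our lower bounds show how long the asymptotic guarantees can take to apply. Robins and Ritov (1997) and Mou, Wainwright and Bartlett (2022) exhibit failures of efficiency theory caused by nuisance functions too complex to learn. In Corollary 1 and Theorems 3 and 5, the failure persists when the whole distribution is learnable.

Several tools are borrowed. Lemma 3 uses Chebyshev acceleration (Golub and Varga, 1961), with a trade-off between degree and variance familiar from Wu and Yang (2019). Lemma 5 is in the spirit of the large integer relations in three-way tables found by De Loera and Onn (2006). Our encodings use additive secret sharing and the wiretap coding idea of Ozarow and Wyner (1984). Theorem 4 uses random coding (Shannon, 1948), soft covering (Wyner, 1975), and augmentation by other members' outcomes (Park and Kang, 2021).

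These are worst-case results. The hard laws are constructed for the purpose, and they do not preclude useful gains under a plausible random-effects model. Estimator (1) serves to establish sharpness, and we have not optimized its constants. The constant in the double exponent of Theorem 3 remains open.

# Supplementary Material

Section A gives auxiliary results. Section B proves the results in the main text. Section C shows that the lower bounds survive several natural restrictions.

## A. Auxiliary results

Write $F(P,p,\psi)=\sum_rp_r\operatorname{Var}_P\{\psi_r(Y_r)\}$. We call $\psi$ *unbiased for $p$* if $\sum_rp_r\psi_r(y_r)=f(y)$ for all $y$.

**Lemma 1.** *The bound $V$ is the minimum of $\sum_rp_rE_P\phi_r(Y_r)^2$ subject to $\sum_rp_r\phi_r=f_0$ almost surely. In particular, if $f-\sum_rp_r\psi_r$ is almost surely constant, then $V\le\sum_rp_rE_P\psi_r^2$.*

*Proof.* Put $g=M^{-1}f_0$. The choice $\phi_r=\Pi_rg$ is feasible and has value $V$. Any feasible $\phi$ satisfies

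$$V=\sum_rp_r\langle\Pi_rg,\phi_r\rangle\le V^{1/2}\Big(\sum_rp_rE\phi_r^2\Big)^{1/2}.$$

For the last claim, center each $\psi_r$. ∎

The first assertion also holds when the weights sum to less than one. Its constraint can be imposed at every $y$ at no cost, by changing $\phi_{[N]}$ outside the support of $P$.

For discrete laws, let $D(Q,Q')=\sum(Q-Q')^2/(Q+Q')$. This is an $f$-divergence, so it does not increase under a common randomization.

**Lemma 2 (Le Cam).** *If the observed-data laws of one cluster under $P_0$ and $P_1$ have $D\le1/m$, then $\mathcal R_m^*(P_0,P_1)\ge m\{\mu(P_1)-\mu(P_0)\}^2/32$.*

*Proof.* Since $\sum(\sqrt Q-\sqrt{Q'})^2\le D$, the Hellinger affinity of the two samples is at least $(1-1/(2m))^m\ge1/2$. By the Cauchy–Schwarz inequality, the pointwise minimum of the two sample laws has mass at least $1/8$. At each sample point, the two squared errors sum to at least half the squared difference of the targets. ∎

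### A.1 Bounded estimating functions

**Lemma 3.** *Let $0<w\le\min(1/2,p_{[N]})$, and let $d\ge3$ be odd. For every $P$, there is an unbiased $\psi$ with $|\psi_r|\le e^d/w$ and $F(P,p,\psi)\le\coth^2(d\sqrt w)\,V(P,p)$.*

*Proof.* Put $a^2=w/(1-w)\le1$ and $K=(M-wI)/(1-w)$, so that $M=(1-w)(K+a^2I)$. The operator $K$ is a convex combination of conditional expectations. It is therefore a supremum-norm contraction, and it is self-adjoint with spectrum in $[0,1]$.

Let $T_d$ be the Chebyshev polynomial, and define the polynomials

$$S(v)=\frac{T_d(\sqrt v)}{\sqrt v},\qquad U(v)=\frac{S(v)-S(-a^2)}{v+a^2}.$$

We have $vS(v)^2\le1$ on $[0,1]$ and $a|S(-a^2)|=\sinh(d\operatorname{arsinh}a)\ge da$. The absolute coefficients of $S$ sum to $|T_d(\mathrm i)|\le(1+\sqrt2)^d/2$. Those of $U$ sum to at most $(d-1)/2$ times this. Hence

$$g=-\frac{U(K)f_0}{(1-w)S(-a^2)}\qquad\text{satisfies}\qquad\|g\|_\infty\le(1+\sqrt2)^d/2.$$

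Set $\Pi_rg=0$ at values of $y_r$ with probability zero. At every $y$, define

$$e_0=f_0-\sum_rp_r\Pi_rg,\qquad\phi_r=\Pi_rg+I\{r=[N]\}\frac{e_0}{p_{[N]}},\qquad\psi_r=\mu(P)+\phi_r.$$

Then $\psi$ is unbiased and $|\psi_r|\le1.5(1+\|g\|_\infty)/w\le e^d/w$.

In $L^2(P)$, we have $e_0=S(K)f_0/S(-a^2)$. Moreover,

$$\sum_rp_rE\phi_r^2=\langle g,Mg\rangle+2\langle g,e_0\rangle+\frac{\|e_0\|^2}{p_{[N]}},\qquad V=\langle g,Mg\rangle+2\langle g,e_0\rangle+\langle e_0,M^{-1}e_0\rangle.$$

Since $w^{-1}I-M^{-1}=M^{-1}K/a^2$, the difference is at most

$$\frac{\langle f_0,M^{-1}KS(K)^2f_0\rangle}{a^2S(-a^2)^2}\le\frac V{\sinh^2(d\operatorname{arsinh}a)}.$$

Finally, $\operatorname{arsinh}a=\operatorname{artanh}\sqrt w\ge\sqrt w$. ∎

Let $H$ be the matrix with rows $y$, columns $(r,z)$ for $r$ in the support of $p$, and entries $I\{y_r=z\}$. Let $\Gamma$ be its largest absolute minor.

**Lemma 4.** *Let $p_{[N]}\ge w>0$ and $\xi\in(0,1)$. For every $P$, there is an unbiased $\psi$ with*

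$$|\psi_r|\le1+\frac{\Gamma4^N}{\xi w},\qquad F(P,p,\psi)\le\frac{V(P,p)}{1-\xi}.$$

*We always have $\Gamma\le2^{N2^{N-1}}$. If the support of $p$ is a union of two chains, then $\Gamma=1$.*

*Proof.* Discard the patterns with $p_r<\xi w2^{-N}$, and their columns of $H$. The remaining operator satisfies $M'\succeq M-\xi wI\succeq(1-\xi)M$. By Lemma 1, with $\beta_r=p_r\phi_r$, the minimum of

$$\sum_{r,z}\frac{P(Y_r=z)}{p_r}\beta_r(z)^2\qquad\text{subject to}\qquad H\beta=f_0$$

is at most $V/(1-\xi)$. The matrix $H$ has full row rank because it contains the identity.

Add $\epsilon>0$ to every coefficient of the objective. For a positive diagonal quadratic objective, the minimizer is a convex combination of the basic solutions $H_J^{-1}f_0$, extended by zero, where $H_J$ ranges over the invertible square column submatrices. This is a standard consequence of the Cauchy–Binet formula (Ben-Tal and Teboulle, 1990, in transposed form). By Cramer's rule and integrality, each basic solution has entries at most $\Gamma2^N$ in absolute value.

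A subsequential limit as $\epsilon\downarrow0$ is a minimizer with the same bound. Take $\psi_r=\mu(P)+\beta_r/p_r$ for retained patterns, and $\psi_r=\mu(P)$ otherwise.

The general bound on $\Gamma$ is Hadamard's inequality. As $r$ ranges over a chain, any two sets $\{y:y_r=z\}$ are nested or disjoint, so they form a laminar family. The incidence matrix of a union of two laminar families has all minors in $\{0,\pm1\}$ (Schrijver, 2003, Theorem 41.11). ∎

### A.2 A chain of bias corrections

Fix an integer $L\ge2$ and $0<s\le\sigma\le1/8$, and put $t=s2^{-L}$. We define a set of states with three labels, a signed measure $G$, and a probability law $Q_0$ as follows. The index $k$ runs from $1$ to $L$.

| State | Labels $(a_1,a_2,a_3)$ | $G$ | $Q_0$ |
|---|---|---|---|
| $u_k$ | $(k,k-1,k-1)$ | $2^{1-k}$ | $\sigma$ if $k=1$; otherwise $s4^{1-k}$ |
| $v_k$ | $(k,k,0)$ | $-2^{-k}$ | $s4^{-k}$ |
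| $w_k$ | $(k,0,k)$ | $-2^{-k}$ | $s4^{-k}$ |
| $u_{L+1}$ | $(0,L,L)$ | $2^{-L}$ | $0$ |
| $o$ | $(0,0,0)$ | $-2^{-L}$ | the remaining mass |

Let $Q_1=Q_0+tG$. Define $h_0(0)=0$ and $h_0(k)=2^{k-1}$. Let $h_1$ agree with $h_0$, except that $h_1(L)=0$.

**Lemma 5.** *Both $Q_0$ and $Q_1$ are probability laws with $Q_\omega(o)\ge1/2$, and the following hold.*

1. *The measure $G$ sums to zero on every level set of each $a_i$.*
2. *$Q_1(u_1)-Q_0(u_1)=t$ and $D(Q_0,Q_1)\le4Lt^2/s$.*
3. *Under $Q_\omega$, almost surely, $I\{u_1\}=h_0(a_1)-h_\omega(a_2)-h_\omega(a_3)$.*
4. *Under $Q_\omega$, $\Pr(a_1=1)=\sigma+s/2$ and*
$$E\big[h_0(a_1)^2I\{a_1\ge2\}+h_\omega(a_2)^2+h_\omega(a_3)^2\big]\le(5L-3)s/2.$$

*Proof.* We have $Q_1(v_k)=Q_1(w_k)=s4^{-k}(1-2^{k-L})\ge0$, with equality at $k=L$. Also $Q_0(o)\ge1-\sigma-s$ and $Q_1(o)=Q_0(o)-s4^{-L}\ge1/2$.

For part 1, the level sets at $k\ge1$ are $\{u_k,v_k,w_k\}$, $\{v_k,u_{k+1}\}$ and $\{w_k,u_{k+1}\}$. Each has $G$-mass zero. So does the whole space, which handles level zero.

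For part 2, each of the $3L+2$ states contributes at most $t^2/s$ to $D$.

For part 3, substitution verifies the identity for $\omega=0$ at every state except $u_{L+1}$. It verifies the identity for $\omega=1$ at every state except $v_L,w_L$. These exceptions have probability zero under the respective laws.

For part 4, part 1 allows us to compute under $Q_0$. There, $\Pr(a_1=k)=6s4^{-k}$ for $k\ge2$, and $\Pr(a_i=k)\le2s4^{-k}$ for $i=2,3$ and $k\ge1$. ∎

## B. Proofs

### B.1 Proof of Theorem 1 and Remark 1

Put $\xi=m^{-1/24}$ and $w=\pi/2$, so that $2^N/\pi\le1/\xi$. We may assume $\xi\le1/4$, since bounded values of $m$ are absorbed into $C$. The number $m_2$ of remaining clusters then satisfies $m/m_2\le1+4\xi$.

Let $\mathcal E=\{\|\widehat p-p\|_1\le\xi\pi\}$. Hoeffding's inequality, applied to every set of patterns, gives

$$\Pr(\mathcal E^c)\le2^{2^N}\exp(-m_2\xi^2\pi^2/2)\le\exp(\xi^{-1}-\xi^{-20}/4).$$

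Because $|\widehat\mu|\le\xi^{-4}$, this event contributes at most $C\xi^2$ to the risk.

On $\mathcal E$, we have $\widehat p_{[N]}\ge w$ and $M(\widehat p)\succeq M(p)-\xi\pi I\succeq(1-\xi)M(p)$. Hence $V(P,\widehat p)\le V(P,p)/(1-\xi)$. Apply Lemma 3 to $(P,\widehat p)$, taking the largest odd $d\le(\log m)/8$. Then

$$d\ge3,\qquad d\sqrt w\ge\frac{\sqrt\pi\log m}{24},\qquad e^d/w\le\xi^{-4}.$$

The resulting $\psi$ is thus feasible in (1). Under (a) or (b), we use Lemma 4 instead. In both cases $\Gamma2^N/\pi\le1/\xi$, so its function is bounded by $1+2\xi^{-3}\le\xi^{-4}$ and is also feasible.

For any feasible function, replacing $P$ by $\widehat P$ changes $F$ by at most $3\xi^{-8}\|\widehat P-P\|_1$. Therefore

$$F(P,\widehat p,\widehat\psi)\le F(P,\widehat p,\psi)+6\xi^{-8}\|\widehat P-P\|_1.$$

Let $n_c$ be the number of complete clusters set aside. The multinomial variance bound and $E(n_c+1)^{-1}\le1/(\pi\xi m)$ give

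$$E\|\widehat P-P\|_1\le2E\sqrt{2^N/(n_c+1)}\le2\xi^{11}.$$

Condition on the clusters set aside and on the remaining patterns. Whenever (1) is feasible, $\widehat\mu$ has conditional mean $\mu(P)$ and conditional variance $F(P,\widehat p,\widehat\psi)/m_2$. Combining these bounds proves the theorem. The argument also bounds the absolute bias by $\Pr(\mathcal E^c)$.

For Remark 1, all stratum counts are within a factor $1\pm m^{-1/4}$ of their expectations, except with probability at most $Ce^{-c\sqrt m}$. Given the treatments and covariates, the stratum errors are independent. On this event, their biases are smaller than every power of $1/m$, and the $\coth^2$ factors tend to one. Summing their second moments gives at most $1+o(1)$ times the second term of $V_\Delta/m$, plus $O(m^{-13/12})$. Averaging the true contrasts over the empirical covariate law contributes the first term of $V_\Delta/m$. The cross terms and the exceptional event are negligible. ∎

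### B.2 Proof of Theorem 2

Set $t=1/(6\sqrt m)$, choose $L$ so that $s=t2^L\in[\pi\ell,2\pi\ell)$, and set $\sigma=s$. The assumptions imply $2\le L\le\ell$ and $s\le1/8$. We draw a state from $Q_\omega$ and encode it as outcomes, identifying each $r_i$ with a subset of $[n]$.

*Encoding.* Independently for $i=1,2,3$, draw shares $(\zeta_{ij})_{j\in r_i}$ uniformly in $\mathbb Z_{L+1}$ subject to $\sum_j\zeta_{ij}=a_i$. Set $\zeta_{ij}=0$ for $j\notin r_i$.

Choose $j_i\notin r_i$, and let $\delta_j$ be the $j$th unit vector. Define $e\in\{-1,0,1\}^n$ as follows. In state $u_1$, set $e=\delta_{j_1}$. In state $o$, set $e=\delta_{j_1}-\delta_{j_i}$ with $i$ uniform on $\{1,2,3\}$. In all other states, set $e=0$. Thus $\sum_je_j=I\{u_1\}$.

In subcluster $j$, encode the three shares injectively as $x\in\{0,1\}^b$. Its outcomes consist of $x$, the complement of $x$, and a fixed string of length $2b$ with $b(1+e_j)$ ones. This defines $P_\omega$, under which

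$$f=\tfrac12+\gamma I\{u_1\},\qquad\gamma=1/(4n).$$

*The efficiency bound.* Pattern $r_i$ reveals $a_i$. It has probability at least $1/4$, since $\pi\le1/16$. Use the three terms in Lemma 5(3), multiplied by $\gamma/p_{r_i}$, as the functions in Lemma 1. By Lemma 5(4),

$$V(P_\omega,p)\le10\gamma^2sL\le2\pi\ell^2/n^2.$$

*The risk.* For $i'\ne i$, pattern $r_i$ misses at least one share of $a_{i'}$, so the shares it sees are independent uniform noise. Its data are therefore a randomization of $(a_i,e_{r_i})$.

If every state had $e=0$, the two laws of this pair would coincide by Lemma 5(1). Their actual difference comes from moving the signed masses $tG(u_1)$ and $tG(o)$ away from $e=0$. It consequently has $\ell_1$-norm at most $3t$.

For $i=1$, the move at $u_1$ is invisible. For $i=2,3$, we have $a_i(u_1)=0$, and $\delta_{j_1}$ agrees on $r_i$ with $\delta_{j_1}-\delta_{j_i}$. Thus the difference is supported on values generated by state $o$. Each such value has probability at least $1/6$ under both laws. Hence $D\le27t^2$ on each incomplete pattern.

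Complete clusters contribute at most $4\pi Lt^2/s\le4t^2$. The total divergence is at most $31t^2\le1/m$, and the targets differ by $\gamma t$. Lemma 2 completes the proof. ∎

### B.3 Proof of Corollaries 1 and 2

The upper bounds follow from Theorem 1 and $\coth x\le1+1/x$.

For Corollary 1, first take complete clusters whose members share one Bernoulli outcome with mean $1/2\pm1/(4\sqrt m)$. Lemma 2 gives $\rho_m\ge c$. This suffices unless $\pi\ell^2\le1/16$.

In that case, apply Theorem 2 with $n=3$ and $b=\lfloor N/12\rfloor$, using the three pairs of subclusters as patterns. Its conditions hold because $\ell\le\pi^{-1/2}/4$, $\pi\le1/16$ and $2^b\ge\pi^{-3/2}$. Give any leftover individuals the outcome zero, which rescales $f$ by a factor in $[1/2,1]$. Since $m^{-1/24}\le\pi$, we obtain $\rho_m\ge c/(\pi\ell^2)$.

For Corollary 2, Dilworth's theorem shows that a family that is not a union of two chains has three mutually non-nested members. Apply Theorem 2 with $m=\lfloor2^{c_0/\sqrt\pi}\rfloor$. It gives $\rho_m\ge c/(2c_0^2+n^2m^{-1/24})$. This exceeds $2$ when $c_0$ is a small absolute constant and $\pi$ is sufficiently small. ∎

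### B.4 Proof of Theorem 3

We hide each label in a block that independent nonresponse exposes only rarely. Exposing one block is enough to make $V$ small. To learn more about the chain, one must expose two, which is far rarer. Throughout, $N$ is sufficiently large.

*Step 1: parameters.* We store a bit $x$ in two individuals as $(x,1-x)$. It then contributes a constant to $f$ and is seen with probability $\nu=1-(1-\kappa)^2$. Let $\mathrm{kl}$ denote Bernoulli relative entropy, and put

$$\tau=\frac{2\nu}{1+\nu},\qquad\alpha=\mathrm{kl}(\tau,\nu)=\tau\log2-\log(1+\nu)\in(0,\log(1/\nu)).$$

Fix $\beta>0$ with $\tau+\beta<1$, $\mathrm{kl}(\tau+\beta,\nu)<1.1\alpha$ and $\beta\log2\le0.1\alpha$. Set

$$n=\min\Big\{\Big\lfloor\frac N{13}\Big\rfloor,\Big\lfloor\frac{\log m}{3\alpha}\Big\rfloor\Big\},\qquad n'=2\Big\lfloor\frac N{13}\Big\rfloor,\qquad k=\lceil\tau n\rceil,\qquad l=\lfloor\beta n\rfloor.$$

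Since $m\ge N^5$, we have $n\to\infty$. Let $n_0=\lceil\alpha n/\log(1/\nu)\rceil\le n$ and $\sigma=\nu^{n_0}\in[\nu e^{-\alpha n},e^{-\alpha n}]$. We use Lemma 5 with

$$2\le L<2^l,\qquad\tfrac12e^{-1.2\alpha n}<s\le e^{-1.2\alpha n}.\tag{2}$$

The values of $L$ and $s$ are chosen in Step 6.

*Step 2: hiding a label.* Encode $a\in\mathbb F_2^l$ as the $n$ bits $Z_1\zeta+Z_2a$, where $\zeta$ is uniform on $\mathbb F_2^k$. Call a set $S$ of seen bits *safe* if the corresponding rows of $Z_1$ are linearly independent. The seen bits are then uniform, whatever $a$ is. Call $S$ *decodable* if the corresponding rows of $(Z_1,Z_2)$ have rank $k+l$. The seen bits then determine $a$.

Choose the matrices uniformly at random. A union bound shows that a given $S$ is unsafe with probability at most $2^{|S|-k}$. Averaging over $S$ gives at most $2^{-k}(1+\nu)^n\le e^{-\alpha n}$. A given set of size $k+l+1$ is undecodable with probability at most $1/2$.

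By Markov's inequality, and because $1/4+2/3<1$, some fixed matrices have the following two properties. The seen set is unsafe with probability at most $4e^{-\alpha n}$, and at least a quarter of the sets of size $k+l+1$ are decodable. For these matrices, Stirling's formula shows that the decoding probability is at least

$$\tfrac14\Pr\{\mathrm{Bin}(n,\nu)=k+l+1\}\ge e^{-1.1\alpha n}\ge sL.$$

*Step 3: the outcome laws.* Given a state drawn from $Q_\omega$, generate five independent blocks. Three blocks encode $a_1I\{a_1\ge2\}$, $a_2$ and $a_3$ as in Step 2. The fourth stores $n_0$ bits that are uniform subject to having parity $I\{a_1=1\}$. We call it unsafe when all its bits are seen, which has probability $\sigma$ and reveals the parity. Otherwise its seen bits are uniform noise.

The fifth block has $2n'+1$ individuals, whose outcomes are uniform subject to having $n'+I\{u_1\}$ ones. At most $N$ individuals have been used, and the others receive outcome zero. Thus $f$ equals a constant plus $I\{u_1\}/N$.

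Split $h_0(a_1)=I\{a_1=1\}+h_0(a_1)I\{a_1\ge2\}$ in Lemma 5(3). Estimate each of the four terms by inverse probability weighting on its decoding event. Lemmas 1 and 5(4) give

$$V\le\frac4{N^2}\Big(\frac{\sigma+s/2}\sigma+\frac{5sL/2}{sL}\Big)\le\frac{16}{N^2}.$$

Also, $V^{\rm dr}=\operatorname{Var}f+(1-\kappa)(\kappa N^2)^{-1}\sum_j\operatorname{Var}Y_j\le C/N$.

*Step 4: information in the fifth block.* Let $W_0,W_1$ be its observed-data laws when it has $n'$ and $n'+1$ ones. We claim that, for $x_0,x_1>0$,

$$\sum\frac{(W_1-W_0)^2}{x_0W_0+x_1W_1}\le\frac C{n'\max(x_0,x_1)}+\frac{\kappa^{n'}}{\min(x_0,x_1)}.\tag{3}$$

Complementing the outcomes exchanges the two laws, so we may assume $x_0\ge x_1$. The set where $W_0=0$ has $W_1$-mass $\kappa^{n'+1}$, which accounts for the second term.

Elsewhere, counting completions gives $W_1/W_0=X/(X'+1)$, where $X$ and $X'$ are the numbers of unseen zeros and ones under $W_0$. These are independent $\mathrm{Bin}(n'+1,1-\kappa)$ and $\mathrm{Bin}(n',1-\kappa)$ variables. With $\lambda=EX$, the binomial formulas give

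$$EX^2\le\lambda^2+\lambda,\qquad E\frac1{X'+1}=\frac{1-\kappa^{n'+1}}\lambda,\qquad E\frac1{(X'+1)\cdots(X'+j)}\le\lambda^{-j}.$$

For $x\ge1$, we have $x^{-2}\le\{x(x+1)\}^{-1}+3\{x(x+1)(x+2)\}^{-1}$. Therefore

$$E_{W_0}(W_1/W_0-1)^2\le(1+1/\lambda)(1+3/\lambda)-1+2\kappa^{n'+1}\le C/n',$$

which proves (3).

*Step 5: information in a cluster.* Condition on the response pattern in the first four blocks. At least two are unsafe with probability at most $96e^{-2\alpha n}$. In this case, Lemma 5(2) and (2) bound the divergence by $8e^{1.3\alpha n}t^2$.

Otherwise, let $a$ be the label stored in the unsafe block, or a constant if there is none. The data are a randomization of $a$ and the observed fifth block. By Lemma 5(1), their two joint laws differ by exactly

$$tI\{a=a(u_1)\}(W_1-W_0).$$

Under $Q_0$, the joint mass on $\{a=a(u_1)\}$ is $x_0W_0+\sigma W_1$. If the fourth block is the unsafe one, an event of probability at most $\sigma$, then $x_0=s/2$. In every other case, $a(u_1)=a(o)$ and $x_0\ge1/2$. By (3), the total divergence satisfies

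$$D\le Ct^2\Big(e^{-0.7\alpha n}+\frac1{n'}+\frac{\kappa^{n'}}\sigma+\frac{\sigma\kappa^{n'}}s\Big)\le\frac{C_1t^2}N.$$

The last inequality uses $m\ge N^5$, $n'\ge2n$ and $\kappa\le\nu\le e^{-\alpha}$. We may take $C_1\ge64$, independent of $L$ and $s$.

*Step 6: conclusion.* Set $t=\{N/(C_1m)\}^{1/2}$, so that $t\le m^{-0.4}/8\le e^{-1.2\alpha n}/8$. Choose $L$ so that $s=t2^L$ lies in the interval in (2). Then $2\le L\le\log_2m$.

It remains to check $L<2^l$. If $n=\lfloor N/13\rfloor$, this follows from $m\le\exp(e^{cN})$ with $c$ small. Otherwise it follows from $\log m\le3\alpha(n+1)$.

Now $D\le1/m$, and the targets differ by $t/N$. Lemma 2 gives $\mathcal R_m^*\ge1/(32C_1N)$. At $m=\lfloor\exp(e^{cN})\rfloor$, the inefficiency is therefore at least a constant times $N$. The upper bound on $m^*$ follows from Theorem 1 with $\pi=\kappa^N$. ∎

### B.5 Proof of Theorem 4

*Part 1.* Put $J=\lceil2^{(\kappa+\varepsilon/2)N}\rceil$. The empirical law of $J$ draws from $P$ estimates the law of $Y_r$ with expected $\ell_1$-error at most $(2^{|r|}/J)^{1/2}$. Also, $|R|\le(\kappa+\varepsilon/4)N$ except with exponentially small probability. Hence one of the at most $2^{NJ}$ possible empirical laws induces an observed-data law within $e^{-cN}$ of the truth.

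Given $n$ observations and $K$ candidate laws, the minimum-distance estimate has expected $\ell_1$-error at most three times the best approximation error plus $C\{\log(2K)/n\}^{1/2}$ (Devroye and Lugosi, 2001, Chapters 6 and 7). Apply it to these candidates with $n=\lceil m2^{-\varepsilon N/4}\rceil$ clusters. Its expected error is exponentially small in $N$.

Minimize the variance under the selected law over unbiased functions bounded by $\Omega_N$, and average the minimizer over the other clusters. Its true variance exceeds $V^{\rm bd}$ by at most $6\Omega_N^2$ times the $\ell_1$-error. The claim follows because $\Omega_N=e^{o(N)}$, $V^{\rm bd}\le\kappa^{-2}$, and $n/m$ is exponentially small.

*Part 2.* Put $h=N^{-1/4}m^{-1/2}$, and draw $\theta$ from the cosine-squared prior on $[1/2-h,1/2+h]$. Draw $J=\lceil2^{(\kappa-\varepsilon/2)N}\rceil$ strings with independent $\mathrm{Bernoulli}(\theta)$ entries, and let $P$ be their empirical law.

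Let $g_j$ be the $j$th entry of the first string consistent with the outcomes in $R\setminus\{j\}$, or zero if there is none. Since $g_j$ does not depend on whether $j$ responds,

$$\psi=\frac1N\sum_j\Big\{g_j+\frac{I\{j\in R\}}\kappa(Y_j-g_j)\Big\}$$

is unbiased. It is bounded by $1/\kappa$, and it equals $f$ unless another string agrees with the sampled one on some $R\setminus\{j\}$. Averaged over the strings, this event has probability at most

$$\Pr\{|R|<(\kappa-\varepsilon/4)N\}+NJ(1/2+2h^2)^{(\kappa-\varepsilon/4)N-1}\le e^{-cN}.$$

Given $\theta$, the quantity $E_P(f-\theta)^2$ has mean at most $1/(4N)$ and variance at most $1/J$. By Markov's and Chebyshev's inequalities, except with exponentially small probability, both $\operatorname{Var}_Pf$ and $V^{\rm bd}(P)$ are at most $1/(4N)+2/N^2$. Call such a law *good*. The formula for $V^{\rm dr}$ in Step 3 above gives the asserted bound at good laws.

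For this prior, the van Trees inequality bounds the Bayes risk for $\theta$ below by $1/(\overline I+Ch^{-2})$, where $\overline I$ is the average Fisher information (Gill and Levit, 1995). Even if the indices of the sampled strings are revealed, the data contain at most $\sum_i|R_i|$ independent Bernoulli variables. Thus $\overline I\le m\kappa N/(1/4-h^2)$, and the Bayes risk is at least $\{1-o(1)\}/(4\kappa mN)$.

Suppose an estimator has $\mathcal R_m\le\eta$ at every good law. After projection onto the support of the prior, its root mean squared error for $\theta$ is at most

$$\sqrt{\eta/m}+(4NJ)^{-1/2}+2he^{-cN}=\sqrt{\eta/m}+o\{(mN)^{-1/2}\}.$$

Hence $\eta\ge\{1-o(1)\}/(4\kappa N)$. ∎

### B.6 Proof of Theorem 5

Write $N=2n$, $\pi=N^{-4}$, $s=\pi n$ and $t=m^{-1/2}<2s$. An exchangeable law is determined by the law of $X=\sum_jY_j-n$. Put $c_k=\binom N{n+k}/\binom Nn$, so that

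$$(n+k+1)c_{k+1}=(n-k)c_k.\tag{4}$$

For $1\le k\le n$, define

$$G(k)=(-1)^{k-1}c_k,\qquad Q(k)=\max(sc_k^2,\,tc_k/2)\le sc_k.$$

Let $G(0)=-1/2$, and let $Q(0)$ be the remaining probability. The alternating binomial identity gives $\sum_kG(k)=0$. Thus $Q_\pm=Q\pm tG/2$ are probability laws, with $Q_\pm(0)\ge1-2sn\ge1/2$. They define $P_0,P_1$.

*The risk.* In an incomplete cluster, let $X'$ be the observed sum minus $n$, which is sufficient. Given $X=k$, it equals $k$ with probability $(n-k)/N$ and $k-1$ otherwise. By (4), its two laws differ only at $0$ and $-1$, by $t/4$ and $-t/4$. Each of these values has probability at least $1/4$ under both laws. Including complete clusters, we obtain

$$D\le\frac{t^2}4+\pi t^2\Big(\frac n{2s}+\frac14\Big)\le\frac1m.$$

Since $(X'+n)/(N-1)$ is unbiased for $\mu$, the targets differ by $t/\{4(N-1)\}$. Lemma 2 gives the risk bound.

*The efficiency bound.* Let $k_*$ be the least $k\ge1$ with $sc_k\le t/2$. The inequalities $m\le4^N$ and $\binom Nn\ge2^N/(N+1)$ imply $k_*\le n-1$. Fix either sign. From $k_*$ onward, $Q_\pm(k)$ vanishes at every second value. Let $k_0\in\{k_*,k_*+1\}$ be its first zero.

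Define $\varphi(-1)=0$ and

$$\varphi(j)=\frac{Nj+n}{N-1}-\frac n{N-1}e_j,\qquad e_j=\frac{(-1)^jn}{(n-j)c_j},\qquad0\le j<k_0.$$

For $j\ge k_0$, let $\varphi(j)$ be whichever of $j,j+1$ has parity opposite to that of $k_0$.

We claim that $E[\varphi(X')\mid X]=X$ almost surely. At $X=0$, this holds because $\varphi(0)=\varphi(-1)=0$. For $1\le X<k_0$, the linear term has conditional mean $X$, and $e_{X'}$ has conditional mean zero by (4). At support points $X>k_0$, we have $\varphi(X')=X$.

For $1\le k<k_0$, equation (4) also gives

$$E[e_{X'}^2\mid X=k]=\frac{n^2}{(n^2-k^2)c_k^2}\le\frac n{c_k^2}.$$

We have $Q(k)=sc_k^2$ for $1\le k<k_*$, and $Q(k_*)\le sc_{k_*-1}c_{k_*}\le nsc_{k_*}^2$. Hence $E[e_{X'}^2;\,1\le X<k_0]\le4sn^2$.

When $X\ge1$, the rest of $\varphi(X')$ is at most $3X$ in absolute value. The binomial variance formula and $\binom{2n}n\ge4^n/(2\sqrt n)$ give $EX^2\le2s\sum_{k\ge1}k^2c_k\le sn^{3/2}$. Therefore $E\varphi(X')^2\le Csn^2$. Since $f=1/2+X/N$, Lemma 1 yields

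$$V\le\frac{E\varphi(X')^2}{N^2(1-\pi)}\le Cs\le\frac C{N^3}.\qquad∎$$

## C. Scope of the lower bounds

*Zero probabilities are not essential.* By Lemma 1, $V(P,p)$ is the infimum of $F(P,p,\psi)$ over unbiased $\psi$, and is thus upper semicontinuous in $P$. Each hard pair may therefore be mixed with a sufficiently small multiple of the uniform law, changing only the constants.

*Individuals can be identically distributed.* Wang et al. (2024) require this, and it already holds in Theorem 5. In the other constructions, list the individuals in a uniformly random order and record their original indices as baseline covariates. The statistical experiment and the efficiency bound are unchanged.

*Positive intracluster correlation does not remove the gap.* In Theorem 2 with $n=3$, append $N$ always-observed individuals who share an independent $\mathrm{Bernoulli}(\theta)$ outcome, where $|\theta-1/2|\le m^{-1/4}$. The cluster mean now has variance of constant order, and its efficiency bound is at most $(1/4+V)/4$. Under independent priors on $\theta$ and $\omega$, the posterior variances add. The van Trees inequality and Theorem 2 therefore give an average risk of at least $\{1/4+c-O(m^{-1/2})\}/4$. The bound is still missed by a fixed factor when $\pi\log^2m$ is small.

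## References

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* **139**, 165–170.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* **19**, 1316–1346.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation* **41**, 173–181.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Golub, G. H. and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* **3**, 147–168.

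Liu, L., Mehta, R., Pal, S. and Harchaoui, Z. (2024). The benefits of balance: from information projections to variance reduction. arXiv:2408.15065.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* **63**, 2135–2157.

Park, C. and Kang, H. (2021). A more efficient, doubly robust, nonparametric estimator of treatment effects in multilevel studies. arXiv:2110.07740.

Prague, M., Wang, R., Stephens, A., Tchetgen Tchetgen, E. and DeGruttola, V. (2016). Accounting for interactions and complex inter-subject dependency in estimating treatment effect in cluster-randomized trials with missing outcomes. *Biometrics* **72**, 1066–1077.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

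Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Technical Journal* **27**, 379–423, 623–656.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

Wang, B., Li, F. and Wang, R. (2024). Handling incomplete outcomes and covariates in cluster-randomized trials: doubly-robust estimation, efficiency considerations, and sensitivity analysis. arXiv:2401.11278.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* **47**, 857–883.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21**, 163–179.

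Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.
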